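\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\List}{\mathrm{List}}

\title{The query complexity of counting with an optimization oracle,\\ via stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a family of $d$-element subsets of a ground set of size $dn$, accessible only through a linear optimization oracle, we study the problem of estimating its size. Our main result is that for fixed $d\ge2$ and $\epsilon>0$, a randomized $(1+\epsilon)$-estimate takes exactly $\Theta((\log n/\log\log n)^{d-1})$ queries. For arbitrary $d$, no algorithm with $2^{O(d)}$ queries achieves a factor better than $2^{-O(d)}(\log n)^{d-1}$. Thus the logarithmic loss per element in the random weighting method of Barvinok and Samorodnitsky is unavoidable, even with adaptive queries.

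Our starting point is the logarithmic stable chaos inequality of Sun and Vondr\'ak. The new algorithm uses the rare large values of a heavy-tailed chaos instead of its typical value. For fixed $d$, $\epsilon$ and $0<p<2$, the method also estimates the $\ell_p$ norm of the coefficients of a $d$-linear form from $(\log n)^{d+o(1)}$ evaluations, and the number of edges of a $d$-uniform hypergraph from $O((\log n)^{d+1})$ colorful decision queries. Both problems require $(\log n)^{d-1-o(1)}$ queries.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the following counting problem: There is a family $\cF$ of $d$-element sets, and for any weights on the ground set we can find a member of $\cF$ of maximum weight. We want to estimate $|\cF|$. Matchings, matroid bases and common bases of two matroids all fit this description. In each case optimization was understood long before counting, and it is natural to ask how much counting power comes from optimization alone.

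Barvinok and Samorodnitsky \cite{BS07} gave a general method. They optimize with independent random weights having exponential tails, and read off $\log|\cF|$ from the optimal value. On a ground set of size $dn$, this estimates $|\cF|$ within a factor of roughly $(\log n)^d$. The same idea is used in machine learning to bound partition functions \cite{HJ12,BTGW17}. Anari, Oveis Gharan and Vinzant \cite{AOV18} obtained a factor of $2^{O(d)}$ for matroids and intersections of two matroids, using log-concave polynomials, and asked which other structures admit good estimates in their convex programming framework. To our knowledge it was open whether an optimization oracle always suffices for a factor of $2^{O(d)}$, and how many queries are needed for a factor of $1+\epsilon$.

A signed version of this question arises in determinant maximization. Sun and Vondr\'ak \cite{SV26} found an $e^{O(d)}$-approximation under a partition matroid constraint (see also \cite{BX26}, and \cite{Mat26a,Mat26b} for general matroids). Their main tool is an inequality for arbitrary multilinear forms $P(\by)=\sum_S a_S\prod_{j\in S}y_j$: at independent $1/2$-stable variables, $|P|^{1/2}$ is at least $e^{-O(d)}\sum_S|a_S|^{1/2}$ in logarithmic expectation. So an evaluation of $P$ can play the role of an optimization step, in spite of cancellations. Their inequality is one-sided, which is enough for rounding. It leaves open how well evaluations can estimate the sum.

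A third version uses only yes/no answers. Dell, Lapinskas and Meeks \cite{DLM22} showed that for fixed $d$ and $\epsilon$, the edges of a $d$-uniform hypergraph can be approximately counted with $(\log n)^{4d+O(1)}$ colorful decision queries. This is a general reduction from approximate counting to decision in fine-grained complexity. The exponent was improved to $3d+O(1)$ in \cite{BBGM22}, and a lower bound with exponent $d-O(1)$ was proved in \cite{DLM24}.

\subsection{Our results}

We allow weights $w_S\ge0$ on the $d$-subsets of $[dn]$, and estimate $W=\sum_Sw_S$. An {\em $A$-estimate} is a number that lies in $[W,AW]$ with probability at least $2/3$. An instance is {\em partite} if the ground set is split into $d$ known parts of size $n$ and every set of positive weight has one element in each part. Throughout,
$$d\ge2,\qquad n\ge4,\qquad L=\lceil\log_2n\rceil,\qquad 0<\epsilon\le 1/10.$$
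The oracles are defined in Section~\ref{sec:prelim}. Algorithms may be randomized and adaptive.

\begin{theorem}\label{thm:upper}
For arbitrary nonnegative weights on the $d$-subsets of $[dn]$, a $(1+\epsilon)$-estimate of $W$ can be computed with
$$2^{O(d)}\epsilon^{-O(1)}\left(\frac{L}{1+(\log L)/d}\right)^{d-1}$$
optimization queries.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that if an algorithm with $Q\ge1$ optimization queries gives an $A$-estimate for all partite instances with weights in $\{0,1\}$, then
$$QA\ge\left(\frac{cL}{1+(\log Q)/d}\right)^{d-1}.$$
\end{theorem}

These theorems have three immediate consequences.
\begin{itemize}
\item For fixed $d$ and $\epsilon$, the query complexity is $\Theta((\log n/\log\log n)^{d-1})$.
\item With $2^{O(d)}$ queries, the factor is at least $2^{-O(d)}L^{d-1}$. When $n\le2^{O(d)}$, this covers every polynomial-time oracle algorithm.
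\item As $n\to\infty$, polynomially many queries give a $(1+\epsilon)$-estimate for every family if $d=O(\log n/\log\log n)$. They do not give even a constant factor if $d=\omega(\log n/\log\log n)$.
\end{itemize}

For partite instances we also match the intermediate range of Theorem~\ref{thm:lower}, up to a factor of $(O(\log L))^d$.

\begin{theorem}\label{thm:tradeoff}
For partite instances and every integer $1\le r\le d$, a $2^{O(d)}L^{d-r}$-estimate can be computed with $2^{O(r)}L^{r-1}$ optimization queries. For $r=1$, one query suffices.
\end{theorem}

Next is the signed problem.

\begin{theorem}\label{thm:eval}
Fix $0<p<2$, and let constants depend on $p$. Given an evaluation oracle for a real $d$-linear form with $n$ variables per part and coefficients $a_S$, let $W=\sum_S|a_S|^p$.
\begin{itemize}
\item[(a)] One query gives a $2^{O(d)}L^{d-1}$-estimate.
\item[(b)] $2^{O(d)}\epsilon^{-O(1)}L^d\log L$ queries give a $(1+\epsilon)$-estimate.
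\item[(c)] If $Q\ge1$ queries give an $A$-estimate for all such forms, then
$$QA\ge 2^{-O(d)}\frac{L^{d-1}}{(\log(dQL))^{d}}.$$
\end{itemize}
\end{theorem}

For $p=2$, in contrast, $2^{O(d)}\epsilon^{-2}$ evaluations at random signs suffice. Parts (a) and (b) apply, for example, to the sum of $|\det[\bv_j:j\in S]|^p$ over the transversals $S$ of a prescribed total cost, where the costs $c_j$ are polynomially bounded nonnegative integers. The oracle extracts one coefficient in $t$ of the determinant whose $i$-th column is the sum of $y_jt^{c_j}\bv_j$ over the $i$-th part.

\begin{theorem}\label{thm:decision}
A $(1+\epsilon)$-estimate of the number of edges of a $d$-uniform hypergraph on $n$ vertices can be computed with $2^{O(d)}\epsilon^{-O(1)}L^{d+1}$ colorful decision queries.
\end{theorem}

On a partite instance, $d!$ optimization queries simulate a colorful query. Hence, for fixed $d$ and $\epsilon$, Theorem~\ref{thm:lower} places the optimal exponent of $\log n$ between $d-1$ and $d+1$.

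We note the limits of these results. The lower bounds concern oracle algorithms, and do not apply to algorithms that use the structure of a particular family. Theorem~\ref{thm:eval}(c) becomes trivial once $dQ$ exceeds a small power of $n$. We have not optimized the powers of $1/\epsilon$, which are worse than the $\epsilon^{-2}$ of \cite{DLM22}.

\subsection{Our techniques}

We give each element an independent weight $y_j$ with $\Pp(y_j>t)=1/t$, and look for sets whose score $w_S\prod_{j\in S}y_j$ exceeds about $WL^{d-1}$. The main lemma shows that sets carrying almost all the weight can reach this threshold with few competitors. They do so when their elements receive weights slightly above the reciprocals of their conditional probabilities in the chain rule. Different sets are found with very different probabilities. We correct for this by a waiting-time experiment, an idea from the coverage algorithm of Karp, Luby and Madras \cite{KLM89}.

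The lower bounds hide a product set with random side lengths in a random background. Hard instances of this kind were used for decision queries in \cite{DLM24}. A decision query examines one scale in each part, while a weighted query examines all scales at once, so the analysis has to be different. For optimization queries we charge each inspected set to the first query that reaches it. For evaluations we bound leverage scores by a leave-one-out argument that remains valid under adaptivity.

\subsection{AI usage statement}

This paper, including its proofs, was written by an AI model.

\section{Preliminaries}\label{sec:prelim}

The ground set $[dn]$ is divided into consecutive intervals $J_1,\ldots,J_d$ of length $n$. A {\em transversal} has one element in each $J_i$, and partite instances are supported on transversals. A {\em box} is the family of transversals of some subsets $D_i\subseteq J_i$. We write $y_S=\prod_{j\in S}y_j$.

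\paragraph{Optimization oracle.} On input $\by\in\R_{\ge0}^{dn}$, it returns a set $S$ maximizing $w_Sy_S$, together with $w_S$, or reports that the maximum is $0$. Ties may be broken arbitrarily. For the indicator of a family, this is linear optimization with weights $\log y_j$.

\paragraph{Evaluation oracle.} There are real coefficients $a_S$ on transversals, and $w_S=|a_S|^p$. On input $\by\in\R^{dn}$, it returns $P(\by)=\sum_Sa_Sy_S$ exactly.

\paragraph{Colorful decision oracle.} On input of $d$ disjoint vertex sets, it reports whether some edge has one vertex in each.

\medskip

We count queries, and allow exact real arithmetic and sampling. An algorithm that exceeds its query budget is stopped. We assume $W>0$ in the analysis of algorithms; in the optimization, evaluation and partite decision settings, one query detects $W=0$ almost surely. Logarithms are natural unless a base is shown.

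Set $\theta=1-1/L\in[1/2,1)$. We have $L^{1/L}\le2$ and $L^{1/\theta}\le2L$. There are at most $(en)^d$ sets, so H\"older's inequality gives, for any $c_S\ge0$,
\begin{equation}\label{eq:holder}
\sum_Sc_S^\theta\le(en)^{d/L}\Big(\sum_Sc_S\Big)^\theta\le4^d\Big(\sum_Sc_S\Big)^\theta.
\end{equation}

\section{High-level overview}

\subsection{Prior techniques}

\paragraph{Hashing.} Approximate counting reduces to decision or optimization when random parity constraints can be added \cite{Sto83,EGSS13}. Our oracles do not accept such constraints.

\paragraph{Random weights.} Exponential weights in \cite{BS07} and Gumbel weights in \cite{HJ12} correspond to multiplicative weights with tails of order $1/t$. The signed analogue is a product of stable variables, used for $\ell_1$ sketching by Indyk and McGregor \cite{IM08} and for rounding in \cite{SV26}. Nested sketches give $(1+\epsilon)$-estimates of the $\ell_1$ norm of a tensor, at a size of $2^{O(d^2)}(\epsilon^{-1}\log n)^{O(d)}$ \cite{LWY21}. Those sketches are non-adaptive, unlike our algorithm.

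\paragraph{Subsampling.} The algorithms of \cite{DLM22,BBGM22} subsample each part at a rate $2^{-s_i}$ and try all patterns $(s_1,\ldots,s_d)$. This gives a factor of $L^{d+O(1)}$, which is then refined at a cost quadratic in that factor.

\subsection{Intuition behind the new approach}

Take $d=2$ and weights with $\Pp(y_j>t)=1/t$. For a complete bipartite graph with $W$ edges, the largest $y_S$ is typically of order $W$. For a matching with $W$ edges it is of order $W\log W$, because a large product can be split between the two endpoints at about $\log W$ different scales. So a matching can hide a complete bipartite graph with many more edges.

Now raise the threshold to $WL$. Only a few edges of the matching reach it. The complete bipartite graph reaches it with probability about $(\log L)/L$, since the extra factor $L$ can itself be split at $\log L$ scales. After $L/\log L$ queries we have therefore seen both structures.

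It remains to count each of them correctly. When we see an edge, we resample the weights conditioned on this edge reaching the threshold, until we see it again. For an edge of the matching this happens almost immediately. An edge of the complete bipartite graph is usually lost among its neighbors, and the wait is long. The waiting time is exactly the correction we need.

\section{Algorithm and analysis for the optimization oracle}

We describe the algorithm in a form that serves all three oracles. A {\em probe} consists of the following, for each threshold $G$ that the algorithm uses:
\begin{itemize}
\item a random vector $\by$;
\item for each $S$ with $w_S>0$, an event ``$S$ fires'', such that $b_S=G\,\Pp(S\text{ fires})/w_S$ can be computed from $w_S$, and $\by$ can be sampled conditioned on the event;
\item a possibly randomized routine $\List(\by,G)$ that returns at most $M$ firing sets with their weights.
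\end{itemize}
The probe has {\em parameters} $(K,B,\nu)$ if, whenever $KW\le G\le8KW$, the sets satisfying
\begin{equation}\label{eq:good}
b_S\le B\qquad\text{and}\qquad\Pp(S\in\List(\by,G))\ge\nu\,w_S/G
\end{equation}
have total weight at least $(1-2\epsilon)W$. Let $Y_{\max}=2M\log(1/\epsilon)/\nu$ and $R=\lceil10^4KY_{\max}/\epsilon^2\rceil$.

\begin{algorithm}[H]
\caption{Estimation by waiting times}\label{alg:main}
\begin{algorithmic}[1]
\Require A probe with parameters $(K,B,\nu)$ and a threshold $G_0\ge KW$.
\For{$G=G_0,G_0/2,G_0/4,\ldots$}
\For{$t=1,\ldots,R$}
\State Draw $\by$, compute $\List(\by,G)$, and set $Y_t\gets0$. \label{step:first}
\For{each listed $S$ with $\nu\le b_S\le B$}
\State Draw a fresh $\by'$ conditioned on $S$ firing, and compute $\List(\by',G)$. \label{step:wait}
\State Repeat Step~\ref{step:wait} until $S$ is listed, for at most $T_S=\lceil b_S\log(1/\epsilon)/\nu\rceil$ rounds in all.
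\State $Y_t\gets Y_t+N_S/b_S$, where $N_S$ is the number of rounds.
\EndFor
\EndFor
\State $Z\gets\frac KR\sum_tY_t$.
\If{$Z\ge1/4$} \Return $ZG/K$. \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:est}
With probability at least $0.97$, Algorithm~\ref{alg:main} stops at a threshold $G\ge KW$, returns a number in $[(1-4\epsilon)W,(1+\epsilon)W]$, and executes Step~\ref{step:wait} at most $200BR/K$ times in total. If the law of $\by$ does not depend on $G$, this remains true when Step~\ref{step:first} reuses the same $R$ vectors at every threshold.
\end{lemma}

\begin{proof}
Fix $G$ and let $v_S$ be the probability that $S$ is listed given that it fires. Then $S$ is listed in Step~\ref{step:first} with probability $b_Sv_Sw_S/G$, and $v_S\E[N_S]=1-(1-v_S)^{T_S}$. Hence
$$\E[Y_t]=\sum_{S:\ \nu\le b_S\le B}\frac{w_S}{G}\left(1-(1-v_S)^{T_S}\right).$$
With $\mu=KW/G$, this gives $\E[Z]\le\mu$. A set satisfying \eqref{eq:good} has $b_Sv_S\ge\nu$, so it appears in the sum and has $(1-v_S)^{T_S}\le\epsilon$. Thus
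\begin{equation}\label{eq:mean}
\E[Z]\ge(1-3\epsilon)\mu\qquad\text{if }1/8\le\mu\le1.
\end{equation}

Since $N_S/b_S\le(\log(1/\epsilon)+1)/\nu$, we have $0\le Y_t\le Y_{\max}$. The trials at one threshold are independent, so $\mathrm{Var}(Z)\le KY_{\max}\mu/R\le\epsilon^2\mu/10^4$. Imagine running all thresholds with $\mu\le1$. Their values of $\mu$ sum to at most $2$. By Chebyshev's inequality and a union bound, with probability at least $0.98$ they all satisfy $|Z-\E[Z]|\le\epsilon/8$.

On this event, \eqref{eq:mean} shows that the algorithm stops no later than the threshold with $1/2<\mu\le1$. When it stops, $\mu\ge\E[Z]\ge1/8$. Therefore $(1-4\epsilon)\mu\le Z\le(1+\epsilon)\mu$, as required.

Finally, a trial executes Step~\ref{step:wait} at most $BY_t$ times. The expected total over thresholds with $\mu\le1$ is at most $2BR/K$, and Markov's inequality finishes the proof. We did not use independence between thresholds.
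\end{proof}

Dividing the output by $1-4\epsilon$ and rescaling $\epsilon$ gives a $(1+\epsilon)$-estimate. Our remaining task is to construct a probe with $K/\nu$ small.

\subsection{The chain rule bound}

Let $\pi(S)=w_S/W$, and write each set in increasing order, $S=\{j_1<\cdots<j_d\}$. Let $\pi_i=\pi_i(j_1,\ldots,j_i)$ be the conditional probability under $\pi$ that the $i$-th element is $j_i$, given the preceding elements. We put $\pi_i=0$ if the preceding elements have probability $0$. Thus $\prod_i\pi_i=\pi(S)$. Define
$$q_i=2\pi_i+2^{-L}\mathbf 1[j_i\in J_i].$$
The second term is needed only in Section~\ref{sec:decision}. For fixed $j_1,\ldots,j_{i-1}$, we have $\sum_{j_i}q_i\le3$.

For $I\subseteq[d]$, let $S_I=\{j_i:i\in I\}$ and let $W_I(S)$ be the total weight of the sets containing $S\setminus S_I$. For $w_S>0$, put
$$\Lambda(S)=\sum_{I\subseteq[d]}\frac{W_I(S)}{w_S}\prod_{i\in I}q_i\ \ge1.$$
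Call $S$ {\em typical} if $\Lambda(S)\le8^d/\epsilon$.

\begin{lemma}\label{lem:chain}
The typical sets have total weight at least $(1-\epsilon)W$.
\end{lemma}

\begin{proof}
We have
$$\sum_S\pi(S)\Lambda(S)=\sum_I\sum_{S:\,w_S>0}\Pp_{S'\sim\pi}(S'\supseteq S\setminus S_I)\prod_{i\in I}q_i.$$
Fix $I$ and $U=S\setminus S_I$. This fixes $j_i$ for $i\notin I$. Summing $\prod_{i\in I}q_i$ over the remaining elements, from the last position to the first, gives at most $3^{|I|}$. The sum of $\Pp(S'\supseteq U)$ over all $U$ of size $d-|I|$ is $\binom d{|I|}\le2^d$. So the total is at most $2^d\sum_I3^{|I|}=8^d$, and Markov's inequality applies.
\end{proof}

\subsection{Rare values of a heavy-tailed chaos}

Let $y_j=e^{X_j}$, where the $X_j$ are independent exponential variables of mean $1$. Thus $y_j$ has density $y^{-2}$ on $[1,\infty)$ and $\E[y_j^\theta]=L$. The {\em score} of $S$ is $\sigma_S=w_Sy_S/G$, and $S$ fires if $\sigma_S\ge1$. Set
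$$\lambda=\log(eL),\qquad h=\max\{1,\lambda/d\},\qquad K=(eL)^{d-1}.$$

Fix $\kappa>1$; we take $\kappa=2$ for optimization and $\kappa=2/p$ for evaluation. Let $\psi(\sigma)=\min\{\sigma^\kappa,\sigma^{1/2}\}$ and $C_\kappa=2+1/(\kappa-1)$. Direct integration gives $\E[\psi(cy_j)]\le c/(\kappa-1)+2c$ for $0\le c\le1$, and $\E[\psi(cy_j)]=2\sqrt c$ for $c>1$. In both cases,
\begin{equation}\label{eq:psi}
\E[\psi(cy_j)]\le C_\kappa c^\theta.
\end{equation}
Call $\by$ {\em light} if $\sum_S\psi(\sigma_S)\le M$, where $M=\lceil2e^2C_\kappa96^d/\epsilon\rceil$. If $\by$ is light, at most $M$ sets fire.

\begin{lemma}\label{lem:visible}
If $G\ge KW$ and $S$ is typical, then
$$\Pp(S\text{ fires and }\by\text{ is light})\ge\frac{h^{d-1}}{2e}\cdot\frac{w_S}G.$$
\end{lemma}

\begin{proof}
Write $X_{j_i}=\log(1/\pi_i)+\delta_i$ for the elements of $S$, and let $\Delta=\log(G/W)\ge(d-1)\lambda$. By the chain rule, $\sigma_S=\exp(\sum_i\delta_i-\Delta)$. Consider the region
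$$\Omega=\Big\{\delta:\ \lambda-h\le\delta_i\le\lambda\text{ for }i<d,\quad \Delta\le\sum_{i=1}^d\delta_i\le\Delta+1\Big\}.$$
On $\Omega$ every $\delta_i$ is nonnegative, and $1\le\sigma_S\le e$. The density of $\delta$ there is $\pi(S)e^{-\sum_i\delta_i}\ge w_S/(eG)$, and $\Omega$ has volume $h^{d-1}$. It suffices to show that for each fixed $\delta\in\Omega$, the vector $\by$ is light with conditional probability at least $1/2$.

Let $I\subseteq[d]$ have size $k\ge1$. If $d\in I$, then $\sum_{i\in I}\delta_i\ge\Delta-(d-k)\lambda\ge(k-1)\lambda$. If $d\notin I$, then $\sum_{i\in I}\delta_i\ge k(\lambda-h)\ge(k-1)\lambda-k$. In both cases,
$$\prod_{i\in I}e^{-\delta_i}\le eL^{-(k-1)}.$$
Consider the sets $S'$ with $S\setminus S'=S_I$. Each has score
$$\sigma_{S'}=c_{S'}\,y_{S'\setminus S},\qquad c_{S'}=\sigma_S\frac{w_{S'}}{w_S}\prod_{i\in I}\pi_ie^{-\delta_i},$$
and these coefficients sum to at most $e^2L^{-(k-1)}\Lambda(S)$. The $k$ variables in $y_{S'\setminus S}$ are independent of $\delta$. We integrate one of them using \eqref{eq:psi}, and the other $k-1$ using $\E[y_j^\theta]=L$. By \eqref{eq:holder},
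\begin{align*}
\sum_{S':\,S\setminus S'=S_I}\E[\psi(\sigma_{S'})\mid\delta]
&\le C_\kappa L^{k-1}4^d\left(e^2L^{-(k-1)}\Lambda(S)\right)^\theta\\
&\le e^2C_\kappa4^dL^{(k-1)/L}\Lambda(S)\ \le\ e^2C_\kappa4^d2^k\Lambda(S).
\end{align*}
The last bound also holds for $I=\emptyset$, since $\psi(\sigma_S)\le\sqrt e$. Summing over $I$ gives at most $e^2C_\kappa12^d\Lambda(S)\le M/2$. The claim follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:probe}
Suppose that for every light $\by$, $\List$ returns all firing sets with probability at least $1/2$. Then this probe has parameters
$$K=(eL)^{d-1},\qquad B=8(4e)^dL^{d-1}/\epsilon,\qquad\nu=h^{d-1}/(4e).$$
In particular, $R=2^{O(d)}\epsilon^{-O(1)}(L/h)^{d-1}$ and $B/K=2^{O(d)}/\epsilon$.
\end{lemma}

\begin{proof}
Let $KW\le G\le8KW$. By Lemma~\ref{lem:chain}, the typical sets with $w_S\ge\epsilon W/(en)^d$ have total weight at least $(1-2\epsilon)W$. They satisfy the second condition in \eqref{eq:good} by Lemma~\ref{lem:visible}. For the first, let $t=\log(G/w_S)\ge0$. The tail formula for a sum of $d$ exponential variables gives
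$$b_S=\sum_{m=0}^{d-1}\frac{t^m}{m!}\le L^{d-1}e^{t/L}\le L^{d-1}\left(\frac{8K(en)^d}{\epsilon}\right)^{1/L}\le B,$$
where we used $eL\le e^L$.
\end{proof}

\subsection{Listing the firing sets}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One query finds $w_{\max}=\max_Sw_S$. Set $G_0=K(en)^dw_{\max}$ and $G_{\min}=Kw_{\max}$, so that $G_{\min}\le KW\le G_0$. We use only thresholds $G\ge G_{\min}$. Let $\List(\by,G)$ return all firing sets if there are at most $M$, and nothing otherwise.

To implement it, we enumerate the sets of value $w_Sy_S\ge G_{\min}$ in decreasing order, stopping after $M+1$ of them. We use Lawler's method \cite{Law72}. A subproblem consists of the sets that contain a given set $U$ and avoid a given set $V$. When the best set $S$ of a subproblem is output, the rest of that subproblem splits into at most $d$ subproblems, according to the first missing element of $S\setminus U$.

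Each subproblem takes one query. Let $v_{\max}=\max_Sw_Sy_S$, which is known from the first query. Set $y_j=0$ on $V$, and multiply $y_j$ on $U$ by a factor larger than $\max\{1,v_{\max}/G_{\min}\}$. If the subproblem contains a set of value at least $G_{\min}$, that set now beats every set missing an element of $U$. So the oracle returns the best set of the subproblem. Otherwise the answer shows that the subproblem can be discarded.

Thus $O(dM)$ queries determine $\List(\by,G)$ for all $G\ge G_{\min}$ at once. We reuse the same $R$ vectors in Step~\ref{step:first}. By Lemmas~\ref{lem:est} and~\ref{lem:probe}, the number of queries is
$$O\big(dMR(1+B/K)\big)=2^{O(d)}\epsilon^{-O(1)}(L/h)^{d-1}.$$
Since $2h\ge1+(\log L)/d$, this proves the theorem.
\end{proof}

\section{A two-sided stable chaos inequality}

For partite instances, we can save queries by fixing random values for some of the parts. Write a transversal as $U\cup\{j\}$ with $j$ in the last part. To {\em eliminate} that part, draw independent variables $Z_j$ and define an instance on the other parts as follows.
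\begin{itemize}
\item For optimization, let $\Pp(Z_j\le t)=e^{-1/t}$ and $w'_U=\max_jw_{U\cup\{j\}}Z_j$. Let $\xi$ have the law of $Z_j$.
\item For evaluation, let $Z_j$ be symmetric $p$-stable, $a'_U=\sum_ja_{U\cup\{j\}}Z_j$ and $w'_U=|a'_U|^p$. Let $\xi$ have the law of $|Z_j|^p$.
\end{itemize}
A query $\by$ to the new instance is answered by the query $(\by,Z)$ to the old one. By stability, for each $U$,
\begin{equation}\label{eq:stable}
w'_U\stackrel{\mathrm d}{=}\xi\sum_jw_{U\cup\{j\}}.
\end{equation}
In both cases $\Pp(\xi>t)=O(1/t)$ and $\E[\xi^{-1/3}]<\infty$. For evaluation, this holds because a symmetric $p$-stable law has tails $O(t^{-p})$ and a bounded density \cite{ST94}. Integrating the tail gives $\E[\xi^\theta]=O(L)$.

The lower half of the next lemma is a negative-moment form of the inequality of \cite{SV26}; for maxima, see \cite{HJ12,BTGW17}. The upper half is in the spirit of \cite{BS07,IM08}.

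\begin{lemma}\label{lem:chaos}
Let $W_t$ be the total weight after eliminating $t\le d$ parts. There is a constant $C$, depending only on $p$ in the evaluation case, such that with probability at least $0.98$,
$$C^{-d}W\le W_t\le C^dL^tW.$$
\end{lemma}

\begin{proof}
By \eqref{eq:stable}, $W_1/W$ is a convex combination of variables distributed as $\xi$. By convexity, $\E[W_1^{-1/3}]\le\E[\xi^{-1/3}]W^{-1/3}$. Iterating gives $\E[W_t^{-1/3}]\le2^{O(t)}W^{-1/3}$.

Subadditivity of $x\mapsto x^\theta$ and \eqref{eq:stable} give $\E[\sum_U(w'_U)^\theta]\le\E[\xi^\theta]\sum_Sw_S^\theta$. Iterating, and using subadditivity again and \eqref{eq:holder}, we get $\E[W_t^\theta]\le(O(L))^t4^dW^\theta$. Apply Markov's inequality to both moments, and recall that $L^{1/\theta}\le2L$.
\end{proof}

\beg{proof}[Proof of Theorems~\ref{thm:tradeoff} and~\ref{thm:eval}(a)]
For $r\ge2$, eliminate $d-r$ parts and run the algorithm of Theorem~\ref{thm:upper} on the remaining $r$ parts with $\epsilon=1/10$. Lemma~\ref{lem:chaos} gives the stated factor after rescaling the output.

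The number $W_d$ is obtained from the single query $Z$. Given $W_{d-1}$, it is distributed as $\xi W_{d-1}$, and $\xi$ lies between two positive constants with probability $0.98$. Lemma~\ref{lem:chaos} with $t=d-1$ gives both one-query statements.
\end{proof}

\section{Algorithms for the other oracles}

\subsection{Evaluation queries}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(b)]
We use the heavy-tailed probe with $\kappa=2/p$. Define the mass of a box $D$ as $m(D)=\sum_{S\in D}\sigma_S^\kappa$. If $\by$ is light, the total mass is at most $M'=2M^{2\kappa}$.

To estimate $m(D)$, put $z_j=\pm y_j^{1/p}$ with independent uniform signs on the sides of $D$, and $z_j=0$ elsewhere. Then $P(\bz)^2/G^\kappa$ has mean $m(D)$. Its second moment is at most $9^dm(D)^2$, by Bonami's inequality $\E[f^4]\le9^d\E[f^2]^2$ for polynomials $f$ of degree $d$ in random signs \cite{OD14}. So a median of means gives a value in $[m(D)/2,2m(D)]$ with probability $1-\zeta$, from $O(9^d\log(1/\zeta))$ queries. Take $\zeta=1/(20M'dL)$.

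Bisecting the parts one after another gives a binary tree of boxes of depth at most $dL$. The routine $\List$ descends this tree level by level. It keeps the boxes of estimated mass at least $1/2$, and returns nothing if more than $4M'$ are kept at some level. It reads the weight of each surviving leaf with one query, and returns the firing ones if there are at most $M$.

At most $8M'dL+1$ estimates are made, so all are accurate with probability at least $1/2$. In that case every box containing a firing set is kept, and every kept box has mass at least $1/4$. Hence Lemma~\ref{lem:probe} applies, and a call costs $2^{O(d)}\epsilon^{-O(1)}L\log L$ queries.

Take $G_0=KC^dW_d$ from Lemma~\ref{lem:chaos}. With probability $0.98$, this is at least $KW$ and only $O(d\log L)$ thresholds are needed. The total cost is $2^{O(d)}\epsilon^{-O(1)}(L/h)^{d-1}L\log^2L$, and $h^{d-1}\ge(\log L)/d$.
\end{proof}

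\subsection{Decision queries}\label{sec:decision}

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
First consider a partite family $\cF$, so that $W=|\cF|$ and a query tests whether a box meets $\cF$. For $G=2^g$, choose $\bs$ uniformly among the nonnegative integer vectors with $\sum_is_i=g$ and $s_i\le L$ for $i<d$. Form a box by keeping each element of $J_i$ independently with probability $2^{-s_i}$. A member of $\cF$ fires if it lies in the box.

This has probability $1/G$ for every $\bs$. So $b_S=1$, and conditioning on $S$ firing amounts to adding its elements to the box. Using $O(MdL)$ queries, bisection returns all firing sets if there are at most $M=\lceil2\cdot8^d/\epsilon\rceil$, and nothing otherwise.

Let $G\ge W$ and let $S$ be typical. Set $s_i=\min\{L,\lfloor\log_2(1/\pi_i)\rfloor\}$ for $i<d$, and $s_d=g-\sum_{i<d}s_i$. Then $\pi_i\le2^{-s_i}\le q_i$ for $i<d$. Since $\prod_i\pi_i=1/W$, we also have $2^{-s_d}\le\pi_d\le1$. So this $\bs$ is admissible, and is drawn with probability at least $(L+1)^{-(d-1)}$. Given $\bs$ and that $S$ fires, the expected number of firing sets is at most
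$$\sum_IW_I(S)\prod_{i\in I}2^{-s_i}\le\Lambda(S)\le M/2.$$
The probe therefore has parameters $K=B=1$ and $\nu=\frac12(L+1)^{-(d-1)}$. Starting at $G_0=2^{dL}$, Lemma~\ref{lem:est} gives a cost of $O(dL\cdot R\cdot MdL)=2^{O(d)}\epsilon^{-O(1)}L^{d+1}$.

For a general hypergraph with $W$ edges, color the vertices independently with $d$ colors. The number of edges that receive all the colors, multiplied by $d^d/d!$, has mean $W$ and is at most $e^dW$. So it suffices to average over $O(e^d/\epsilon^2)$ colorings. For each coloring, we take the median of $O(d+\log(1/\epsilon))$ runs of the partite algorithm.
\end{proof}

\section{Lower bound for the optimization oracle}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor\frac12\log_2n\rfloor$, so that $2m+1\ge L/2$. Let $\cS$ be the set of $\bs\in\{0,\ldots,2m\}^d$ with $\sum_is_i=dm$. Its size is the largest coefficient of $(1+x+\cdots+x^{2m})^d$, and hence
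$$|\cS|\ge\frac{(2m+1)^d}{2dm+1}\ge\frac{(L/2)^{d-1}}d.$$
Choose $\bs\in\cS$ uniformly. Then choose independent uniform subsets $D_i\subseteq J_i$ of sizes $2^{s_i}$. The resulting box $D$ always has $2^{dm}$ members.

Independently, let $\cR$ contain each transversal with probability $\rho=|D|/(100An^d)$. With probability at least $0.98$, $A|\cR|\le|D|/2$. Run the algorithm on $\cR$ and on $\cR\cup D$, with the same coins and with ties broken lexicographically. Since it is correct on both families, the runs differ with probability at least $1/3-0.02>0.3$. We now bound this probability from above.

Consider the run on $\cR$. Query $t$ orders the transversals of positive value, and its answer is the first member of $\cR$. Let $H_t$ be the initial segment of this order up to and including the answer, or the entire order if there is no answer. Let $H=\bigcup_tH_t$. These sets are independent of $(\bs,D)$, and the runs can differ only if $D$ meets $H$.

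\paragraph{Claim 1.} $\E|H|\le Q/\rho$.

\paragraph{Proof:} Reveal membership in $\cR$ only when a transversal is first inspected. Each new inspection succeeds with probability $\rho$, and each query produces at most one new success.

\medskip

Query $t$ also ranks each part by decreasing $y_j$, with ties broken by index. For a transversal $S$, define $\bu^t(S)\in\R^d$ by $u^t_i(S)=\log_2(n/r_i)$, where $r_i$ is the rank of its element in $J_i$. Let $S^t$ consist of the best-ranked element of each $D_i$. Put $\Delta=2\log_2(100\cdot3^dQ)$.

\paragraph{Claim 2.} With probability at least $0.99$, $\|\bu^t(S^t)-\bs\|_1\le\Delta$ for every $t$.

\paragraph{Proof:} Condition on the run and on $\bs$. Let $r_i$ be the best rank in $D_i$ and $V_i=r_i2^{s_i}/n$. The $V_i$ are independent, and $u_i^t(S^t)-s_i=-\log_2V_i$. A union bound gives $\Pp(V_i\le x)\le x$, so $\E[V_i^{-1/2}]\le2$. Also $\E[r_i]=(n+1)/(2^{s_i}+1)$, so $\E[V_i]\le1$. Therefore
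$$\E\left[2^{\|\bu^t(S^t)-\bs\|_1/2}\right]\le\prod_i\E\left[V_i^{1/2}+V_i^{-1/2}\right]\le3^d.$$
Markov's inequality and a union bound over $t$ prove the claim.

\medskip

For $S\in H$, let $\bu(S)=\bu^t(S)$ for the first $t$ with $S\in H_t$. This vector is determined by the run on $\cR$. Suppose $D$ meets $H$, and let $t$ be the first time it meets $H_t$. Then $S^t$ is the first member of $D$ in the order of query $t$, so it lies in $H_t$. It lies in no earlier $H_{t'}$, by the choice of $t$. Thus, on the event of Claim 2, some $S\in D\cap H$ satisfies $\|\bu(S)-\bs\|_1\le\Delta$.

Let $N$ be the largest number of members of $\cS$ in an $\ell_1$ ball of radius $\Delta$. For every $\bs$ and $S$, we have $\Pp(S\in D\mid\bs)=|D|/n^d$. A union bound over $S\in H$ and Claim 1 give
$$0.3\le0.01+\E|H|\cdot\frac{|D|}{n^d}\cdot\frac N{|\cS|}\le0.01+\frac{100\,QAN}{|\cS|}.$$
A member of $\cS$ is determined by its first $d-1$ coordinates. For real $u$ and $\beta>0$, we have $\sum_{k\in\mathbb Z}e^{-\beta|k-u|}\le2+2/\beta$. Taking $\beta=d/\Delta$,
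$$N\le e^{\beta\Delta}(2+2/\beta)^{d-1}=e^d(2+2\Delta/d)^{d-1}.$$
Since $\Delta=O(d+\log Q)$ and $d\ge2$, the bounds on $N$ and $|\cS|$ prove the theorem.
\end{proof}

\section{Lower bound for the evaluation oracle}

An exact evaluation depends on all the coefficients, and an algorithm can combine evaluations so that most contributions cancel. We therefore hide the box in Gaussian noise with heavy-tailed variances.

If $Q\ge n^d$, Theorem~\ref{thm:eval}(c) is trivial. Otherwise we may assume that the algorithm makes exactly $Q$ queries $\by^1,\ldots,\by^Q$, which are linearly independent as functionals of $(a_S)$. Let $\phi_S=(y^1_S,\ldots,y^Q_S)\in\R^Q$. For fixed coins, these vectors are functions of the answers $\bz\in\R^Q$.

Suppose that $a_S=\sqrt{v_S}\,g_S$, with fixed $v_S>0$ and independent standard Gaussians $g_S$. Given the earlier answers, each answer has the same conditional law as if the queries had been fixed in advance. Hence the density of the answers at $\bz$ is
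\begin{equation}\label{eq:density}
\det(2\pi\Sigma)^{-1/2}\exp\left(-\tfrac12\bz^T\Sigma^{-1}\bz\right),\qquad\Sigma=\sum_Sv_S\phi_S\phi_S^T.
\end{equation}
In the {\em background instance}, the $v_S$ are independent with $\Pp(v_S>t)=t^{-p/2}$ for $t\ge1$. Let $\tau(S)=\phi_S^T\Sigma^{-1}\phi_S$.

\subsection{The leverage score bound}

\begin{lemma}\label{lem:leverage}
On the background instance, $\E\big[\sum_S\tau(S)^{p/2}\big]=O(Q)$.
\end{lemma}

\begin{proof}
Fix $S$, and condition on the coins, on $\bz$, and on all variances other than $v_S$. This fixes $\Sigma_-=\Sigma-v_S\phi_S\phi_S^T$. Let $\beta=\phi_S^T\Sigma_-^{-1}\phi_S$, with $\beta=\infty$ if $\Sigma_-$ is singular. Then $\tau(S)=1/(v_S+1/\beta)\le\min\{1,\beta\}$, and $v_S\tau(S)\ge1/2$ exactly when $v_S\beta\ge1$.

We claim that this event has conditional probability at least $c_p\min\{1,\beta\}^{p/2}$, where $c_p=(1-2^{-p/2})/3$. This is clear if $\beta=0$ or $\beta\ge1$. Otherwise, as a function of $v=v_S$, the likelihood \eqref{eq:density} is $(1+v\beta)^{-1/2}$ times a nondecreasing function. So its value anywhere in $[1/\beta,2/\beta]$ is at least $1/\sqrt3$ times its value anywhere below $1/\beta$. This interval has prior probability $x=(1-2^{-p/2})\beta^{p/2}$. The posterior odds of $v_S\beta\ge1$ are thus at least $x/\sqrt3$, and its probability is at least $x/3$.

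It follows that $\E[v_S\tau(S)]\ge\frac12c_p\E[\tau(S)^{p/2}]$. Finally, $\sum_Sv_S\tau(S)=\mathrm{Tr}(\Sigma^{-1}\Sigma)=Q$.
\end{proof}

\subsection{A random box has small leverage}

The vector $\phi_S$ is the coordinatewise product of the vectors $\phi_j=(y_j^1,\ldots,y_j^Q)$ for $j\in S$. We use this through the following fact.

\begin{lemma}\label{lem:sens}
For any vectors $\phi_1,\ldots,\phi_n\in\R^Q$, there are $\omega_j\ge0$ with $\sum_j\omega_j\le2Q^3L$ such that $\|\phi_j\|^p\le\omega_j\sum_k\|\phi_k\|^p$ for every $j$ and every seminorm on $\R^Q$.
\end{lemma}

\begin{proof}
Give zero vectors weight $0$. From the other vectors, repeatedly remove a basis of maximum volume for the span of those remaining. By Cramer's rule, a vector $\phi_j$ removed in round $t$ has coefficients in $[-1,1]$ with respect to each of the first $t$ bases. So each of these bases contains a vector of seminorm at least $\|\phi_j\|/Q$, and we can take $\omega_j=Q^2/t$. The sum is at most $Q^3(1+\log n)\le2Q^3L$.
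\end{proof}

In this section, the box $D$ has independent sides: $s_i$ is uniform in $\{0,\ldots,L-1\}$, and $D_i$ is a uniform subset of $J_i$ of size $2^{s_i}$.

\begin{lemma}\label{lem:box}
For fixed queries and fixed $\Sigma$, there is an event $\cG$ of probability at least $0.95$ such that
$$\E_D\left[\frac{\mathbf 1_{\cG}}{|D|}\Big(\sum_{S\in D}\tau(S)\Big)^{p/2}\right]\le\frac{\eta^d}{n^d}\sum_S\tau(S)^{p/2},\qquad\eta=O\left(\frac{\log(dQL)}L\right).$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sens} in each part. Set $\kappa=2/p$, $\Gamma=40dQ^3L$, $\Gamma'=L^{\kappa/(\kappa-1)}$ and $\rho_i=|D_i|/n$. Let $\cG_i$ be the event that $\omega_j\le\Gamma\rho_i$ for all $j\in D_i$. Given $s_i$, it fails with probability at most $2Q^3L/\Gamma=1/(20d)$. Take $\cG=\bigcap_i\cG_i$.

We replace the parts by the sides of $D$ one at a time. Define
$$\Phi_i=\frac1{|D_1|\cdots|D_i|\,n^{d-i}}\sum_{j_{i+1}\in J_{i+1},\ldots,j_d\in J_d}\Big(\sum_{j_1\in D_1,\ldots,j_i\in D_i}\tau(\{j_1,\ldots,j_d\})\Big)^{p/2}.$$
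It suffices to prove $\E[\mathbf 1_{\cG_i}\Phi_i\mid D_1,\ldots,D_{i-1}]\le\eta\,\Phi_{i-1}$. Fix these sides and $j_{i+1},\ldots,j_d$. For $j\in J_i$, let $f(j)$ be the $(p/2)$-th power of the inner sum in $\Phi_{i-1}$ with $j_i=j$. Then $f(j)=\|\phi_j\|^p$ for some seminorm. If $f\equiv0$ there is nothing to prove. Otherwise normalize so that $\sum_jf(j)=1$, which gives $f(j)\le\omega_j$. We need to show that
\begin{equation}\label{eq:step}
\E\left[\frac{\mathbf 1_{\cG_i}}{\rho_i}\Big(\sum_{j\in D_i}f(j)^\kappa\Big)^{1/\kappa}\right]\le\eta.
\end{equation}
On $\cG_i$, the triangle inequality gives
$$\Big(\sum_{j\in D_i}f(j)^\kappa\Big)^{1/\kappa}\le\sum_{\substack{j\in D_i\\ \rho_i/\Gamma'<f(j)\le\Gamma\rho_i}}f(j)+\Big(\sum_{\substack{j\in D_i\\ f(j)\le\rho_i/\Gamma'}}f(j)^\kappa\Big)^{1/\kappa}.$$
Given $s_i$, each $j$ lies in $D_i$ with probability $\rho_i$. A fixed $j$ satisfies the inequalities in the first sum for at most $1+\log_2(\Gamma\Gamma')$ of the $L$ values of $s_i$. So the first sum contributes at most $(1+\log_2(\Gamma\Gamma'))/L$ to \eqref{eq:step}. By Jensen's inequality, the second term has conditional mean at most $(\rho_i(\rho_i/\Gamma')^{\kappa-1})^{1/\kappa}=\rho_i/L$. This proves \eqref{eq:step} with $\eta=(2+\log_2(\Gamma\Gamma'))/L$.
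\end{proof}

\subsection{Comparison of the two instances}

\begin{proof}[Proof of Theorem~\ref{thm:eval}(c)]
Let $W^*=200n^d\log(200n^d)$. With probability at least $0.995$, no $v_S^{p/2}$ exceeds $200n^d$. Each $v_S^{p/2}$, restricted to this range, has mean $\log(200n^d)$. Since $\E|g_S|^p\le1$, Markov's inequality shows that the background instance has $W\le W^*$ with probability at least $0.99$.

The {\em planted instance} draws an independent box $D$ and adds $\gamma$ to $v_S$ for every $S\in D$, where $\gamma$ is defined by $\gamma^{p/2}|D|=10^7AW^*$. With probability at least $0.99$, at least half of the sets in $D$ have $|g_S|\ge10^{-3}$, and then $W\ge5AW^*$.

Let $\mathcal E$ be the event that the output is at most $AW^*$. Its probability is at least $2/3-0.01$ on the background instance, and at most $1/3+0.01$ on the planted one.

Planting replaces $\Sigma$ in \eqref{eq:density} by $\Sigma+\gamma\sum_{S\in D}\phi_S\phi_S^T$. This does not decrease the exponential factor. It multiplies the determinant by at most $e^{\Xi}$, where $\Xi=\gamma\sum_{S\in D}\tau(S)$. Hence
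$$\Pp_{\rm planted}(\mathcal E)\ge\E_{\rm background}\left[\mathbf 1_{\mathcal E}\,e^{-\Xi/2}\right],$$
where $D$ is independent of the run on the right-hand side. If $\Pp(\Xi>0.1)\le0.1$ there, the right-hand side would be at least $(2/3-0.11)e^{-0.05}>1/2$, a contradiction. So Lemmas~\ref{lem:box} and~\ref{lem:leverage} give
$$0.1<\Pp(\Xi>0.1)\le0.05+10\,\E\left[\mathbf 1_{\cG}\,\Xi^{p/2}\right]\le0.05+O\left(\frac{AW^*\eta^dQ}{n^d}\right).$$
Since $W^*/n^d=O(dL)$, we obtain $QA=\Omega(\eta^{-d}/(dL))$, which is the claimed bound.
\end{proof}

\end{document}
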